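# Two-Layer SGD at Unbounded Effective Time: Small-Step Distribution-Free Learning of Juntas Forces Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Kamath, and Srebro asked whether distribution-free learning by Gaussian-initialized logistic SGD, on a ReLU network with $S$ parameters trained for $T$ steps, forces dimension complexity $O(ST)$. The answer is negative at growing depth. At depth two it is known to be positive for bounded effective time, where the network behaves as a kernel method. We remove the restriction on training time for sparse targets. Suppose that the width is $m\ge n^2$, the step size is $\eta\le m^{-C}$, and each target depends on at most $n^c$ of the $n$ coordinates, for absolute constants $c,C>0$. Then, for large $n$ and every $T$, learning under all marginals to a fixed error below $1/2$ forces dimension complexity $(ST)^{O(1)}$. If the targets share their relevant coordinates, the bound is $ST$. For $m,T\le\exp(n^c)$, every learned target is a polynomial threshold function of degree $O(\log(1/\eta)/\log n)$ and margin $\eta^{O(1)}$, and neither bound involves $T$. Under the same conditions on width and step size, one explicit halfspace needs width or time $\exp(n^{\Omega(1)})$. The proof follows the exact process, with both layers trained and no added noise, far beyond the lazy regime.

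**Keywords:** Stochastic gradient descent; dimension complexity; distribution-free learning; polynomial threshold functions; ReLU networks.

## 1. Introduction

Open Question 1 of Feldman et al. (2026) asks whether ordinary neural network training keeps an advantage over linear models when it has to succeed under every input distribution. Chen et al. (2026) showed that it can, with a designed architecture of logarithmic depth. For two layers, Mausberg (2026) proved the proposed bound $\mathrm{dc}(H)=O(ST)$ when the effective time $B=\eta mT$ is at most $12$ and the width and step count are large enough. In high dimension that regime learns only constant targets. He left open whether success at larger effective time forces any representation bound.

Long training is the case of interest. At a fixed width, a network trained for long enough can move its hidden layer, and this is how it beats kernel methods on particular distributions.

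We answer the question at every training time for targets that depend on at most $n^c$ coordinates, assuming $m\ge n^2$ and $\eta\le m^{-C}$. Neither the width nor the step size is tied to $T$. Theorem 1 shows that, for $m,T\le\exp(n^c)$, such a target either has a low-degree polynomial representation with a margin, or has a marginal on which the expected error is $1/2-o(1)$. Theorem 2 deduces, for all $T$, that a learned class satisfies
$$\mathrm{dc}(H)\le (mT)^{O(1)},\qquad\text{and}\qquad \mathrm{dc}(H)\le mT\le ST$$
if its targets share their relevant coordinates. So in this regime any class that is learned in the presence of enough irrelevant coordinates obeys the proposed inequality.

Two consequences cannot be obtained from statistical-query lower bounds. The process fails on a fixed decision list, although decision lists are efficiently SQ-learnable and have linear dimension complexity. At an inverse-polynomial step size, it also fails on a parity of constant size for $\exp(n^c)$ steps (Section 4).

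On the hard marginal the labels act like noise. This noise produces a slow drift that turns the neurons off, so the hidden layer does not stay near its initialization. The main difficulty is that finely spaced *resonant* weight vectors, which may correlate with the target, lie close to every trajectory. We show that the exact process avoids them for exponentially many steps.

### 1.1. Related work

**Distribution-free learning.** The closest result is that of Mausberg (2026). We borrow his splitting of the logistic update into a label term and an odd damping term, his label-free frozen recurrence, and, for very short training, his two-point marginal. The separation of Chen et al. (2026) uses growing depth. The shallow separation of Barzilai (2026) uses a modified two-stage algorithm.

**Lower bounds for a fixed target.** Abbe et al. (2022) prove hardness for noisy gradient descent after adding irrelevant coordinates. Shoshani and Shamir (2025) and Abbe et al. (2024) treat fixed parities on two-layer networks, with injected Gaussian noise and the correlation loss. The latter work identifies control of the label-free dynamics as the obstacle for other losses. Barzilai and Shamir (2026) analyze SGD without injected noise. Their unconditional two-layer bounds use Gaussian inputs, fixed output weights, and the correlation loss, so the neurons do not interact. They allow larger steps than we do.

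**Drift caused by label noise.** That label noise acts as an implicit regularizer is due to Blanc et al. (2020); see also Damian et al. (2021) and Li et al. (2022). Cornacchia et al. (2021) show that it can kill ReLU neurons. Our slow drift is of this kind. Here the labels are deterministic, and we must prove that they continue to behave as noise. Our regularity condition is a version of the least common denominator of Rudelson and Vershynin (2008).

## 2. The process and the results

Let $X_n=\{-1,1\}^n$. The dimension complexity $\mathrm{dc}(H)$ is the least dimension of one feature map in which every $h\in H$ is strictly linearly separated on all of $X_n$.

The network is $f_\theta(x)=a^\top\mathrm{ReLU}(Wx)$, with $\theta=(a,W)$, width $m$, and $S=m(n+1)$ parameters. Initially the entries of $W$ are $N(0,1/n)$ and those of $a$ are $N(0,1/m)$, all independent. Each step draws a fresh $x_t\sim D$ and sets
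$$\theta_{t+1}=\theta_t+\frac{\eta\,h(x_t)}{1+\exp(h(x_t)f_{\theta_t}(x_t))}\,\nabla f_{\theta_t}(x_t),\tag{1}$$
with $\mathrm{ReLU}'(0)=0$. Let $F$ be the average of $f_{\theta_t}$ over $\lceil T/2\rceil\le t\le T$. The prediction is $\operatorname{sign}F$, with $\operatorname{sign}0=1$, and $\mathcal E(h,D)$ is its expected error. The learning premise is
$$\mathcal E(h,D)\le\varepsilon\quad\text{for all }h\in H\text{ and all marginals }D.\tag{2}$$

Write $\chi_U(x)=\prod_{i\in U}x_i$. A *$(k,\gamma)$-representation* of $h$ is a polynomial $p=\sum_{|U|<k}p_U\chi_U$ in the coordinates on which $h$ depends, such that $\sum|p_U|\le1$ and $hp\ge\gamma$ on $X_n$.

**Theorem 1 (A hard marginal).** *There are absolute constants $c_0,C_0>0$ and a sequence $\delta_n\to0$ with the following property. Suppose*
$$m\ge n^2,\qquad 0<\eta\le m^{-C_0},\tag{3}$$
*and $m,T\le\exp(n^{c_0})$. Put*
$$M=\min\{1/\eta,\;mT\},\qquad k=\Big\lceil\frac{\log M}{c_0\log n}\Big\rceil .$$
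*If $h$ depends on at most $n^{c_0}$ coordinates and has no $(k,M^{-10})$-representation, then $\mathcal E(h,D)\ge1/2-\delta_n$ for some marginal $D$.*

**Theorem 2 (Dimension bound at every training time).** *Fix $\varepsilon<1/2$ and let $n\ge n_0(\varepsilon)$. Suppose (2) and (3) hold, with $T$ arbitrary, and every $h\in H$ depends on at most $d\le n^{c_0/2}$ coordinates.*

1. *We have $\mathrm{dc}(H)\le(mT)^{2/c_0}$.*
2. *If all targets depend on the same $d$ coordinates, then $\mathrm{dc}(H)\le mT$.*
3. *If $m,T\le\exp(n^{c_0})$, both bounds hold with $M$ in place of $mT$. Every target then has margin at least $M^{-10-1/c_0}$ in the normalized feature map of all monomials of degree below $k$.*

Since $\mathrm{dc}(H)\le2^n$ always holds, part 2 gives $\mathrm{dc}(H)\le C\cdot ST$ for these classes with one constant $C$, for all $n$ and all $\varepsilon<1/4$.

## 3. Proof outline

The main case is $\eta T\ge n^{1/100}$. Duality gives a law on the relevant coordinates under which $h$ is almost orthogonal to all low-degree monomials. We fix $K=n^{\Omega(1)}$ irrelevant coordinates to $1$, so that they act as a bias, and make the others uniform. We then tilt the marginal slightly toward positive labels.

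Call a hidden row *regular* if its weights on the uniform coordinates are far from every lattice in a given range of spacings. For such a row, the uniform coordinates smooth the ReLU. A Taylor expansion then shows that the neuron has almost no correlation with $h$ (Appendix B).

While all rows are regular, training has two phases. First the output weights decay, and the hidden layer barely moves (Appendix C). Then the output weights fluctuate with covariance about $\eta I/2$. Averaging these fluctuations shows that each row descends the convex potential $\frac12\mathbb E\,\mathrm{ReLU}(w\cdot x)^2$ with step $\eta^2/8$. Its activation probability falls like $1/(1+K\eta^2t)$, up to small powers of $n$ (Appendix D).

To show that the rows stay regular, we bound the probability of a first resonance by the chance that two coupled runs resonate together (Appendix E). For coarse lattices, the runs start slightly apart and keep their offset. For fine lattices, gate noise destroys such an offset. There we create one shortly before the time in question, by a small change of the sampling law. In both cases the offset is far from the lattice, so the runs cannot both resonate.

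Finally, the tilt makes $F\ge0$ at almost every test point, although almost half the labels are negative (Appendix F). Appendix G treats $\eta T<n^{1/100}$ with two other marginals.

## 4. Halfspaces and parities

**Corollary 3 (A hard halfspace).** *Let $d=\lfloor n^{c_0}\rfloor$ and $h(x)=\operatorname{sign}\big(1+\sum_{i\le d}(-2)^i(1+x_i)\big)$. If $n$ is large, (3) holds, and $m,T\le\exp(n^{c_0/4})$, then $\mathcal E(h,D)\ge1/2-\delta_n$ for some $D$.*

**Proof.** Up to sign, $h$ is the decision list ODD-MAX-BIT. Beigel (1994) proved that any integer polynomial of degree at most $k$ that sign-represents it has total coefficient weight $2^{\Omega(d/k^2)}$. Here that is $\exp(\Omega(n^{c_0/2}))$.

A $(k,M^{-10})$-representation has at most $M^{2/c_0}$ monomials. Scaling and rounding it, and passing to $\{0,1\}$ variables, would give weight $M^{O(1)}=\exp(O(n^{c_0/4}))$. So there is no such representation, and Theorem 1 applies. ∎

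**Corollary 4 (More time does not help).** *Fix $A>0$. If $n$ is large, (3) holds, $\eta\ge n^{-A}$, and $T\le\exp(n^{c_0})$, then the parity of $\lceil A/c_0\rceil$ coordinates has expected error at least $1/2-\delta_n$ under some marginal.*

**Proof.** Here $m\le M\le n^A$, so $k\le\lceil A/c_0\rceil$. A parity is orthogonal to all polynomials of lower degree, so it has no representation. ∎

## 5. Scope

We do not settle the two-layer question for all parameters. The proof needs irrelevant coordinates, width at least $n^2$, and a step below a fixed power of $1/m$. Dense targets, narrower networks, and larger steps remain open. The constants $c_0,C_0$ are not optimized. The hard marginal may depend on $(h,m,\eta,T)$, as (2) allows. After very long training the score is zero at most points, so ties matter. The results hold with $\operatorname{sign}0=1$ and also when ties count as errors.

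## Appendix A. The marginal and conventions

Let $h$ satisfy the hypotheses of Theorem 1, and let $n$ be large. Put $R=n^{c_0}$, and let $J$ be the set of relevant coordinates. By the minimax theorem, some law on $\{\pm1\}^J$ has $|\mathbb Eh\chi_U|<M^{-10}$ for all $|U|<k$. Dividing its weights by $1+h\,\mathbb Eh$ gives a law $D_J$ with
$$\mathbb Eh=0,\qquad|\mathbb Eh\chi_U|\le3M^{-10}\quad(|U|<k).\tag{4}$$

Until Appendix G, assume $\eta T\ge n^{1/100}$. Then $M=1/\eta\le T\le e^R$.

Fix a small constant $\kappa>0$ and put $K=\lceil n^\kappa\rceil$. Split the coordinates outside $J$ into a set $A$ of size $K$ and a remainder $Z$. Fix $I\subset Z$ of size $\lceil n^{4/5}\rceil$. Under $D_0$, let $x_A$ be all ones, $x_J\sim D_J$, and $x_Z$ be uniform and independent. Write $\mathbb E_0$ for expectation under $D_0$. The hard marginal is $D=(1+\beta h)D_0$, with parameters
$$t_0=\lceil\eta^{-1.2}\rceil,\qquad t_1=\eta^{-1.42},\qquad \omega_t=\frac1{1+K\eta^2t},$$
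$$\beta=\begin{cases}\eta^{0.45},&T\le2t_0,\\ \eta^{0.52},&T>2t_0,\end{cases}\qquad\Xi_t=\begin{cases}\eta^{-0.98},&t<t_1,\\ \eta^{-1.37},&t\ge t_1.\end{cases}$$

**Scales.** The letters $Q$ and $P$ denote factors $n^{O(\kappa)}$ and $m^{O(1)}$, which may change between occurrences. Their implied constants are absolute. We write $X\lesssim Y$ for $\|X\|\le PY$. We choose $\kappa$ small, then $c_0\ll\kappa$, then $C_0$ large. Thus every $Q$ is at most $n^{0.001}$, every $R^{O(1)}$ is at most $n^{\kappa/100}$, and every $P$ is at most $\eta^{-0.0001}$.

A quantity is *tiny* if it is $\exp(-\Omega(R^2))$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is tiny. Tiny quantities absorb factors $e^{O(R)}$, including union bounds over rows, times, and frequencies. Estimates along a trajectory are proved by induction on time, with the process stopped when an assumed bound first fails.

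We use two tools.

**(F)** Suppose a vector martingale of dimension at most $P$ has increments at most $b$ and total conditional variance at most $V$. Then w.o.p. it stays $\lesssim b+\sqrt V$. This is Freedman's (1975) inequality in each coordinate.

**(D)** Suppose $X_{t+1}=A_tX_t+y_t$, with $\|A_t\|\le1-\nu$ and $A_t-I\lesssim\nu$. On a stretch of at most $\lceil1/\nu\rceil$ steps from time $s$, let the partial sums of $y$ have norm at most $Y$. Summation by parts gives $\|X_t\|\le e^{-\nu(t-s)}\|X_s\|+PY$. We iterate this over consecutive stretches.

**The update.** Put
$$\phi_w=\mathrm{ReLU}(w\cdot x),\quad\psi_w=\mathbf 1\{w\cdot x>0\}x,\quad g(w)=\mathbb E_0h\phi_w,\quad g'(w)=\mathbb E_0h\psi_w.$$
A subscript $j$ refers to row $j$. Let $\phi=(\phi_j)_j$, $\mu=\mathbb E_0\phi$, and $\mathsf H=\mathbb E_D\phi\phi^\top$. With $\vartheta(z)=\frac12\tanh(z/2)$ and $c=\vartheta(f_\theta)$, the increment in (1) is $\eta(h/2-c)\nabla f$. Its mean is $\eta$ times
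$$-V(\theta)+\tfrac12\mathbb E_0[h\nabla f]+\beta\,\mathbb E_0[(\tfrac12-hc)\nabla f],\qquad V(\theta)=\mathbb E_0[c\nabla f].\tag{5}$$

For a unit vector $e$, we have $|e\cdot x|\le2\sqrt K$ outside a set of tiny mass. Hence, for any function $q$,
$$\|\mathbb E_0qx\|\le Q\,\mathbb E_0|q|+\text{tiny}\cdot\sup|q|,\qquad\|\mathbb E_0qx\|\le Q\|q\|_2.\tag{6}$$
On the coordinates in $Z$, one may replace $2\sqrt K$ and $Q$ by $R^2$.

## Appendix B. Regular rows

For a row $w$, put
$$b=\sum_{i\in A}w_i,\quad u=w_J,\quad v=w_Z,\quad\sigma=\|v\|,\quad\omega(w)=e^{-b^2/2\sigma^2}.$$
Call $w$ *tame* if
$$\|w\|\le2,\quad\sigma\ge\tfrac12,\quad\omega(w)\ge e^{-2R},\quad\max\{b,\|u\|_1\}\le n^{-\kappa/2},\quad\|v\|_\infty\le n^{-1/6},\quad\|v_I\|\le n^{-1/12}.$$
Call $W$ tame if its rows are tame and $|v_j\cdot v_l|\le n^{-\kappa/2}$ for $j\ne l$.

Let $|y|_{\mathcal L}$ be the Euclidean distance from $y$ to the lattice $(\frac\pi2\mathbb Z)^Z$. A row is *$\Xi$-regular* if $|\xi v|_{\mathcal L}\ge R^3$ for all integers $\xi\in[n^{1/7},\Xi]$. At lower frequencies, tameness gives $|\xi v|_{\mathcal L}=|\xi|\sigma$. So a tame regular row satisfies
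$$|\xi v|_{\mathcal L}\ge\tfrac12\min\{|\xi|,R^3\}\qquad\text{for all real }|\xi|\le\Xi.\tag{7}$$
In this appendix $\eta^{-0.98}\le\Xi\le\eta^{-1.37}$, and probabilities refer to $D_0$.

**Lemma 5 (One row).** *Let $w$ be tame and $\Xi$-regular, and put $\omega=\omega(w)$.*

*(a) We have $\Pr(w\cdot x\ge-1/R)=O(\omega)$, and $\Pr(|w\cdot x|\le r)=O(\omega(r+R^2/\Xi))$ for $r\le1/R$. If $\|w-w'\|\le n^{-1/20}$, the gates of $w$ and $w'$ differ with probability at most $Q\omega(\|w-w'\|+1/\Xi)$.*

*(b) We have $|g(w)|\le Q\omega/\Xi^2$ and $\|g'(w)\|\le Q\omega/\Xi$.*

**Proof.** Put $\lambda=(1+|b|/\sigma)/\sigma$. Then $\frac12\le\lambda=O(\sqrt R)$ and $e^{\lambda b+\lambda^2\sigma^2/2}=\Theta(\omega)$. Markov's inequality gives the first claim of (a).

Recall that $|\cosh(\alpha+iy)|^2=\cosh^2\alpha-\sin^2y$ and $|\sinh(\alpha+iy)|^2=\cosh^2\alpha-\cos^2y$. Multiplying over coordinates gives, for $U\subseteq Z$ and $y\in\mathbb R^Z$,
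$$e^{\lambda b}\,\big|\mathbb E_0\,\chi_Ue^{(\lambda v+iy)\cdot x_Z}\big|\le O(\omega)\exp(-|y|_{\mathcal L}^2/10).\tag{8}$$

Let $s=R^2/\Xi$, $\zeta=\lambda+i\xi$, and let $G$ be standard normal. For $p\in\{0,1\}$, with $z_+^0=\mathbf 1\{z>0\}$,
$$\mathbb E_G(z+sG)_+^p=\frac1{2\pi}\int e^{\zeta z+s^2\zeta^2/2}\,\zeta^{-1-p}\,d\xi.\tag{9}$$
Omitting the power of $\zeta$ gives the density of $z+sG$ at zero.

Substitute $z=w\cdot x$ and average. The range $|\xi|>\Xi$ contributes a tiny amount because of the Gaussian factor. So does $R^2\le|\xi|\le\Xi$, by (7) and (8). The same two estimates show that $w\cdot x+sG$ has density $O(\omega)$ on $[-2/R,2/R]$. This proves the slab bound. The gate bound follows, because a disagreement requires $|w\cdot x|\le|(w-w')\cdot x|$.

For (b), smoothing changes $z_+^p$ by at most $s^pe^{-z^2/2s^2}$, which has mean $O(\omega s^{p+1})$. By (6), this costs no more than the claimed bounds. It remains to estimate (9) for $|\xi|\le R^2$, after multiplying by $h$ or $hx_i$. In this range $|\zeta|\|u\|_1\le n^{-\kappa/3}$. Expand $e^{\zeta u\cdot x_J}$ through degree $k-2$ and apply (4). The factor contributed by $J$ is
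$$O(\eta^{10}+n^{-\kappa(k-1)/3})=O(\eta^{10}),$$
and (8) bounds the other factor by $O(\omega)$. ∎

Put $\tau_j(x)=\exp(iR^2w_j\cdot x)$ and $\mathbf 1_j=\mathbf 1\{w_j\cdot x>0\}$.

**Lemma 6 (Several rows).** *Let $W$ be tame, with $\Xi$-regular rows and $\omega/Q\le\omega(w_j)\le Q\omega$ for all $j$.*

*(a) Each of $\mu_j$, $\mathbb E_0\phi_j^2$, $|\mathbb E_0\tau_j\phi_j|$, and $|\mathbb E_0\tau_j\mathbf 1_j|$ equals $\omega(w_j)R^{\pm O(1)}$. For $j\ne l$, $\mathbb E_0\phi_j\phi_l=(1+O(n^{-\kappa/5}))\mu_j\mu_l$.*

*(b) The eigenvalues of $\mathsf H$ lie in $[\omega/P,P\omega]$.*

*(c) If all $\omega(w_j)\ge\frac12$, then $\mathsf H\succeq I/Q$, and $\mathbb E_0[fc]\ge\|a\|^2/Q$ for $\|a\|\le4$.*

*(d) For each $j$ and each unit vector $e$ supported on $I$, there is a real function $r_e\lesssim1$ that vanishes where no row is active and satisfies*
$$\mathbb E_0r_e\phi\lesssim\omega/\Xi^2,\qquad(\mathbb E_0r_e\psi_j)_I=\omega(e+o(1)).$$

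**Proof.** (a) Tilt $D_0$ by $\exp(\lambda_jw_j\cdot x+\lambda_lw_l\cdot x)$, with each $\lambda$ as in Lemma 5. The coordinates in $Z$ stay independent. By tameness and Lindeberg replacement, the two preactivations are now within Wasserstein distance $R^{O(1)}n^{-\kappa/2}$ of independent normals $N(b+\lambda\sigma^2,\sigma^2)$. The normalizer matches its Gaussian value, which is $\Theta(\omega(w_j)\omega(w_l))$, to the same relative accuracy. The same holds for one row.

After multiplication by $e^{-\lambda z}$, each integrand in (a) is bounded and $R^{O(1)}$-Lipschitz, once an indicator is replaced by a ramp of width $n^{-\kappa/4}$. So each expectation equals its Gaussian value up to $R^{O(1)}n^{-\kappa/4}$ times the normalizer. The Gaussian values have the stated sizes. For the oscillatory ones, let $\varrho$ be the $N(b,\sigma^2)$ density. Since $\lambda\ll R^2$, integration by parts gives
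$$\Big|\int_0^\infty z^pe^{iR^2z}\varrho(z)\,dz\Big|=(1+o(1))\varrho(0)R^{-2-2p},\qquad p=0,1.$$

(b) Let $j\ne l$. If $|\xi|\le n^{1/7}+1$, then $|R^2v_j+\xi v_l|_{\mathcal L}=\|R^2v_j+\xi v_l\|\ge R^2/4$. For larger $|\xi|\le\Xi$, (7) gives the same lower bound. Smoothing $\phi_l$ as in Lemma 5 therefore gives
$$|\mathbb E_0\chi_U\tau_j\phi_l|\le Q\omega/\Xi^2\qquad(U\subseteq Z).\tag{10}$$
Take $j$ with $|a_j|$ largest. Then (a) and (10) give $|\mathbb E_0\tau_jf|\ge\omega\|a\|/P$. The support of $f$ has mass $\lesssim\omega$, so Cauchy–Schwarz gives $\mathbb E_0f^2\ge\omega\|a\|^2/P$. The support bound also gives the upper estimate, and $D$ is within a factor two of $D_0$.

(c) Let $\tau=\sum_ja_j\epsilon_j\tau_j$, with phases $\epsilon_j$ chosen so that $\epsilon_j\mathbb E_0\tau_j\phi_j>0$. Then $|\mathbb E_0f\tau|\ge\|a\|^2/R^{O(1)}$.

Expand $\mathbb E_0|\tau|^{2q}$ for $q=\lceil R\rceil$. Terms whose frequencies cancel contribute at most $q!\|a\|^{2q}$. Every other frequency is $R^2y$, with $\|y\|^2\ge1/8$ and $R^2\|y\|_\infty\le\pi/4$. These terms total at most $m^qe^{-\Omega(R^4)}\|a\|^{2q}$. Hence $\Pr(|\tau|>R\|a\|)\le R^{-R/2}$.

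Since $f\tau\lesssim\|a\|^2$ and $P=e^{O(R)}$, it follows that $\mathbb E_0|f|\ge\|a\|/Q$. This gives the bound on $\mathsf H$. The other claim follows from $z\vartheta(z)=\Omega(\min\{z^2,|z|\})$.

(d) Where some row is active, set
$$r_e=\mathrm{Re}\,[\alpha_1\tau_j(e\cdot x-\alpha_2)],\qquad\alpha_1=\frac{\omega}{\mathbb E_0\tau_j\mathbf 1_j},\quad\alpha_2=\frac{\mathbb E_0\tau_j\phi_j\,(e\cdot x)}{\mathbb E_0\tau_j\phi_j}.$$
Then $\mathbb E_0r_e\phi_j=0$, and (10) handles the other rows. Zeroing the $I$-coordinates of $w_j$ changes $\tau_j\mathbf 1_j$ and $\tau_j\phi_j$ by at most $Q\omega n^{-1/12}$ in $L^1$, and makes them independent of $x_I$. By (6), $|\alpha_2|\le Qn^{-1/12}$ and $(\mathbb E_0r_e\psi_j)_I=\omega e+O(Q\omega n^{-1/12})$. ∎

## Appendix C. The early phase

Let $t_*$ be the first time $t$ at which some row of $W_t$ is not $\Xi_t$-regular. **All assertions in Appendices C and D concern times $t\le\min\{t_*,T\}$.** Gaussian concentration shows that w.o.p. $\|a_0\|\le2$ and every matrix within distance $n^{-1/5}$ of $W_0$ is tame, with all $\omega(w_j)\ge\frac12$.

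Primes denote a second parameter vector. We write $\Delta$ for a difference between the two, and $\Delta$ alone means $\theta-\theta'$. Direct expansion gives
$$\langle\nabla f,\Delta\rangle=f-f'+\sum_j\big(\Delta a_j\,\psi_j\cdot\Delta w_j+a_j'k_j\big),\qquad|k_j|\le|\Delta w_j\cdot x|\,\mathbf 1\{\mathbf 1_j\ne\mathbf 1_j'\}.\tag{11}$$

Put $\Gamma=\max_j\|\mathbb E_0c\psi_j\|$. Apply (11) in both directions, and use $(c-c')(f-f')\ge4(c-c')^2$ and Lemma 5(a). For tame regular matrices with $\|\Delta\|\le n^{-1/20}$, this gives
$$\langle V(\theta)-V(\theta'),\Delta\rangle\ge4\|c-c'\|_2^2-(\Gamma+\Gamma'+Q\|a\|_\infty+Q\|a'\|_\infty)\|\Delta\|^2-Q(\|a\|+\|a'\|)\frac{\|\Delta\|}{\Xi}.\tag{12}$$
Lemma 5(a) and (6) also give
$$\|\mathbb E_0[c\psi_j-c'\psi_j']\|\le Q(\|c-c'\|_2+\|\Delta\|+1/\Xi).\tag{13}$$
By Lemma 5(b), the second term of (5) has norm at most $Q\|a\|/\Xi+P/\Xi^2$. The third term is $\lesssim\beta$, and its values at the two points differ by $\lesssim\beta(\|\Delta\|+1/\Xi)$.

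**Lemma 7 (One run).** *W.o.p., for $t\le2t_0$,*
$$\|a_t\|\le3e^{-\eta t/Q}+P(\beta+\sqrt\eta),\qquad\|W_t-W_0\|_F+\eta\sum_{s<t}(\Gamma_s+\|a_s\|_\infty)\le Qn^{-1/4}.$$

**Proof.** By Lemma 6(c), the mean increment of $\|a\|^2$ is at most $-\eta\|a\|^2/Q+P\eta(\beta^2+\eta)$. On a stretch of $Q/\eta$ steps with $\|a\|\le r$, where $r\ge\sqrt\eta$, its martingale part is $\lesssim r\sqrt\eta$ by (F). Applying (D) for dyadic values of $r$ proves the first claim. In particular, there is $\bar\tau\le Q$ such that $a_t\lesssim\eta^{0.45}$ for $\eta t\ge\bar\tau$. Those times contribute $\lesssim\eta t_0\eta^{0.45}\lesssim\eta^{0.25}$ to the second claim.

For $\eta t\le\bar\tau$, we compare with gradient descent $\alpha_t$, started at $a_0$, on the convex function
$$L(\alpha)=\mathbb E_0\log\cosh(\alpha^\top\mathrm{ReLU}(W_0x)/2).$$
Put $\theta_t'=(\alpha_t,W_0)$. Given $W_0$, both $\alpha_t$ and $c_t'$ are odd functions of $a_0$.

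For two starting vectors, one step decreases their squared distance by at least $4\eta$ times the squared $L^2$ distance between their functions $c_t'$. So $\alpha_t$ is $1$-Lipschitz in $a_0$. Likewise, the average of $c_t'$ over $\ell$ steps is $(\eta\ell)^{-1/2}$-Lipschitz as a map into $L^2$. Gaussian concentration now gives two bounds w.o.p. First, $\|\alpha_t\|_\infty\le R/\sqrt m$. Second, each average of $\mathbb E_0c_t'\psi_j'$ over $\ell$ consecutive steps has norm at most $R\sqrt{n/(m\eta\ell)}$.

For convex gradient descent, $\|\nabla L(\alpha_s)\|$ is nonincreasing and is $O(1/(\eta s))$. Hence, for $s\le t\le s+s/\sqrt n$,
$$4\|c_t'-c_s'\|_2^2\le\langle\nabla L(\alpha_t)-\nabla L(\alpha_s),\alpha_t-\alpha_s\rangle=O\big(n^{-1/2}/(\eta s)\big).$$
Average over this window and use $m\ge n^2$. We get $\Gamma_s'\le Qn^{-1/4}(\eta s)^{-1/2}$, and therefore $\eta\sum_{\eta s\le\bar\tau}\Gamma_s'\le Qn^{-1/4}$.

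The sequence $\theta_t'$ follows the field $-V$ up to a residual of norm $2\Gamma_t'$. While $\|\Delta_t\|\le n^{-1/5}$, expand $\|\Delta_{t+1}\|^2$ and apply (12), (13), and (F). With $\Delta_*=\max_t\|\Delta_t\|$, this gives
$$\Delta_*^2+\eta\sum_t\|c_t-c_t'\|_2^2\le Qn^{-1/5}\Delta_*^2+Qn^{-1/4}\Delta_*+P\eta^{0.45}.$$
So the left side is at most $Qn^{-1/2}$. Now (13) transfers the bound on $\Gamma'$ to $\Gamma$. ∎

A *pair of runs* consists of two copies of (1) that use the same samples. Each initialization has the prescribed Gaussian law, and the two are coupled arbitrarily, independently of the samples. Put $\rho=\|\Delta_0\|$. Assertions about a pair hold up to the smaller of the two times $t_*$.

**Lemma 8 (Two runs).** *W.o.p., if $n^{1/200}\eta^{0.98}\le\rho\le n^{-1/8}$, then for $t\le2t_0$ and every $j$,*
$$\|\Delta_t\|\le2\rho,\qquad\|\Delta w_{tj}-\Delta w_{0j}\|=o(\rho).$$

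**Proof.** While $\|\Delta\|\le2\rho$, the difference of the two increments is $\lesssim\eta$. By Lemma 5(a), its conditional second moment is $\lesssim\eta^2(\rho^2+\|a\|^2\rho)$. By Lemma 7, these moments sum to $\lesssim\eta^{0.8}\rho^2+\eta\rho\lesssim\eta^{0.02}\rho^2$.

The differences of the last two terms of (5), summed with weight $\eta$, are at most
$$Q\eta^{0.98}+P\eta^{1.76}+P\eta^{0.25}\rho=o(\rho).$$
By Lemma 7, the negative terms in (12) sum to $o(\rho^2)$. Expanding $\|\Delta_{t+1}\|^2$ therefore gives
$$\|\Delta_t\|^2+\eta\sum_{s<t}\|c_s-c_s'\|_2^2\le(1+o(1))\rho^2.$$

By (13), the row-$j$ component of $V(\theta)-V(\theta')$ has norm at most $2\rho\Gamma+Q\|a'\|_\infty(\|c-c'\|_2+\rho)$. Its $\eta$-weighted sum is at most $Qn^{-1/4}\rho$ up to time $\bar\tau/\eta$, and is $\lesssim\eta^{0.25}\rho$ afterwards. The other contributions to $\Delta w_j$ were bounded above. ∎

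## Appendix D. The slow phase

In this appendix $T>2t_0$, so $\beta=\eta^{0.52}$. A *block* is an interval of $\ell$ steps, starting at some $t\ge t_0$, with $\frac14\eta^{-1.1}\le\omega_t\ell\le4\eta^{-1.1}$. On a block $\omega_t$ changes by a factor $1+o(1)$, and we write $\omega$ for its initial value. Note that $\eta^2\sum_{t\le T}\omega_t=O(R/K)$. Put $\Psi(w)=\frac12\mathbb E_0\phi_w^2$. This function is convex, and $\nabla\Psi(w)=\mathbb E_0\phi_wx$.

**Lemma 9 (Averaging).** *W.o.p., for $t\ge t_0$, the matrix $W_t$ is tame, $\omega(w_{tj})=\omega_tR^{\pm O(1)}$, and $a_t\lesssim\sqrt\eta$. On each block, $W$ moves by $\lesssim\eta^{0.9}$, and the block averages satisfy*
$$\overline a=2\beta\mathsf H^{-1}\mu+O(P\eta^{0.55}),\qquad\overline{aa^\top}=\tfrac\eta2I+O(P\eta^{1.02}),\tag{14}$$
*where $\mathsf H$ and $\mu$ are evaluated at the start of the block. Moreover,*
$$w_{tj}=w_{t_0j}-\frac{\eta^2}8\sum_{s=t_0}^{t-1}\nabla\Psi(w_{sj})+E_{tj},\qquad E_{tj}\lesssim\eta^{0.02}.\tag{15}$$
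*After time $t_0$, each $u_j$ moves by at most $n^{-4\kappa/5}$ in $\ell_1$, and each $v_j$ by at most $n^{-4\kappa/5}$ in $\ell_2$.*

**Proof.** Assume inductively that $W$ is tame, that $\|a\|\le\eta^{0.4}$, and that each $\omega(w_j)$ is within a factor $n^{\kappa/20}$ of $\omega_t$. An increment vanishes unless some row is active, which has probability $\lesssim\omega_t$.

*The output layer.* The mean increment of $a$ is $\frac\eta2(\beta\mu+g)-\eta\widetilde{\mathsf H}a$. Here $g=(g(w_j))_j$, and $\widetilde{\mathsf H}=\mathbb E_D[(c/f)\phi\phi^\top]$ lies between $\mathsf H/5$ and $\mathsf H/4$. Over $P/(\eta\omega)$ steps, the martingale part is $\lesssim\sqrt\eta$. So Lemma 6(b) and (D) give $a\lesssim\sqrt\eta$.

*The hidden layer.* Put $B_j=\mathbb E_D\psi_j\phi^\top$. The mean increment of $w_j$ is
$$-\tfrac\eta4B_j\,a\,a_j+\tfrac\eta2a_j\big(\beta\,\mathbb E_0\psi_j+g'(w_j)\big)+O(P\eta^3\omega).\tag{16}$$
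This is $\lesssim\eta^2\omega$. The martingale increments of $w_j$ are $\lesssim\eta^{3/2}$, with variance $\lesssim\eta^3\omega$. So $W$ moves by $\lesssim\eta^{0.9}$ in a block. Consequently $\mathsf H$, $\mu$, and $B_j$ change by $\lesssim\omega\eta^{0.9}$ there.

*Block averages.* Sum the increments of $a$ over a block and divide by $\eta\omega\ell$. The boundary term is $\lesssim\eta^{0.6}$, and the martingale term is $\lesssim\eta^{0.55}$. This gives the first half of (14).

For the second half, put $X=aa^\top/\eta-I/2$. The increment of $a$ has second moment $\eta^2\mathsf H/4+O(P\eta^{5/2}\omega)$. Therefore
$$X_{t+1}-X_t=-\tfrac\eta4(\mathsf H_tX_t+X_t\mathsf H_t)+\eta\omega\,Y_t+N_t.\tag{17}$$
Here $Y_t\lesssim\beta/\sqrt\eta=\eta^{0.02}$, and $N_t\lesssim\sqrt\eta$ is a martingale difference with variance $\lesssim\eta\omega$.

Sum (17) over a block and divide by $\eta\omega\ell$. The boundary term is $\lesssim\eta^{0.1}$, the martingale term is $\lesssim\eta^{0.05}$, and freezing $\mathsf H$ costs $\lesssim\eta^{0.9}$. The inverse of the map $X\mapsto(\mathsf HX+X\mathsf H)/\omega$ has norm at most $P$. Hence $\overline X\lesssim\eta^{0.02}$, which completes (14).

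The $j$th column of $B_j$ is $\nabla\Psi(w_j)+O(P\beta\omega)$. Inserting (14) into (16) and summing over blocks gives (15). The whole martingale part is $\lesssim\sqrt\eta$, and an incomplete block contributes $\lesssim\eta^{0.9}$.

*Closing the induction.* The hypothesis gives $\eta^2\sum_s\omega(w_{sj})\le n^{-0.9\kappa}$. Every partial derivative of $\Psi$ at $w_j$ is at most $\mu_j$ in absolute value. For $i\in Z$, averaging over $x_i$ first gives $|\partial_i\Psi(w)|=O(\omega(w)|v_i|)$. So (15) gives the bound on the movement of $u$. It also shows that each $v_i$ changes by a factor $1+O(n^{-0.9\kappa})$ and an additive term $\lesssim\eta^{0.02}$.

Let $\tilde b$ be the bias of $w_{tj}-E_{tj}$. It decreases by $K\eta^2\mu_j/8$ in each step. With $\sigma_0=\|v_{t_0j}\|$, consider
$$y=\int_0^{-\tilde b}e^{z^2/2\sigma_0^2}\,dz.$$
By Lemma 6(a), $y$ increases by $K\eta^2R^{\pm O(1)}$ per step. It starts at $o(1)$, and $1+y=R^{\pm O(1)}/\omega(w_{tj})$. Thus $\omega(w_{tj})=\omega_tR^{\pm O(1)}$. Together with Lemma 7, these estimates recover all the inductive hypotheses with room to spare. ∎

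**Lemma 10 (Offsets persist).** *For a pair of runs as in Lemma 8, w.o.p. $\|\Delta v_{tj}-\Delta v_{0j}\|=o(\rho)$ for all $j$ and all $t\le t_1$. If also $\rho\ge\eta^{0.85}$, this holds for all $t$.*

**Proof.** Assume inductively that $\|\Delta w_l\|\le3\rho$ for every row $l$. From time $t_0/2$ on, both output vectors are $\lesssim\sqrt\eta$. Subtract their recursions and apply the mean value theorem to $\vartheta$. The damping matrix again lies between $\mathsf H/5$ and $\mathsf H/4$. The remaining mean terms are $\lesssim\eta\omega(\sqrt\eta\rho+\Xi^{-2})$. The martingale increments are $\lesssim\eta\rho$, with variance $\lesssim\eta^2\omega\rho^2$. By (D), $\Delta a\lesssim\sqrt\eta\rho$ for $t\ge t_0$.

Now subtract the two copies of (17). No gate indicator occurs in the update of $a$, which is Lipschitz in $(a/\sqrt\eta,W)$. Hence $\Delta X$, $\Delta Y$, and $\Delta N$ satisfy the earlier bounds multiplied by $\rho$, and by $\rho^2$ for the variance. The part of $Y$ that involves $g$ is $\lesssim\eta^{-1/2}\Xi^{-2}\le\eta^{0.02}\rho$ in each run separately. Also $\Delta\mathsf H$ and $\Delta B_j$ are $\lesssim\omega\rho$, by Lemma 5(a). The block argument therefore gives
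$$\Delta\overline X\lesssim\eta^{0.02}\rho+\eta^{0.9}.$$
The martingale increments of $\Delta w_j$ have variance $\lesssim\eta^3\omega\rho$. So (16) yields
$$\Delta E_{tj}\lesssim\eta^{0.02}\rho+\sqrt{\eta\rho}+\sum_{s<t}\eta^2\omega_s\big(\eta^{0.9}+\eta^{-1/2}/\Xi_s\big).$$
The terms with $s<t_1$ total $\lesssim\eta^{1.06}$, and the others total $\lesssim\eta^{0.87}$. In both cases of the lemma, $\Delta E_{tj}\lesssim\eta^{0.01}\rho$.

Since $\nabla\Psi$ is monotone and $\Delta\nabla\Psi\lesssim\omega\rho$, the quantity $\|\Delta w_{tj}-\Delta E_{tj}\|^2$ grows by $\lesssim\eta^{0.01}\rho^2$ in total. This closes the induction. Finally, (6) gives $\|\Delta\nabla_Z\Psi\|\le R^{O(1)}\sqrt K\,\omega\rho$. So $\Delta v_j$ changes by at most $R^{O(1)}K^{-1/2}\rho=o(\rho)$ after $t_0$. ∎

## Appendix E. Resonance does not occur

**Proposition 11.** *W.o.p., $t_*>T$.*

**Proof.** Fix $t\le T$, a row $j$, and an integer $\xi\in[n^{1/7},\Xi_t]$. By a union bound, it suffices to show that
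$$\mathcal B=\{t_*=t,\ |\xi v_{tj}|_{\mathcal L}<R^3\}$$
has tiny probability. If two runs are independent and identically distributed given some shared randomness, then $\Pr(\mathcal B)^2\le\Pr(\mathcal B\cap\mathcal B')$. On $\mathcal B\cap\mathcal B'$, both runs are regular before time $t$, and
$$|\xi\,\Delta v_{tj}|_{\mathcal L}<2R^3.\tag{18}$$
We construct runs that violate (18) w.o.p. Put $\rho=n^{1/100}/\xi$.

**Coarse lattices: $t<t_1$ or $\xi\le\eta^{-0.85}$.** Split each coordinate of $v_{0j}$ into two independent Gaussians, one of variance $\rho^2/n$. Resample those components for the second run, and share everything else. W.o.p., $\rho\le\|\Delta v_{0j}\|\le2\rho$ and $\|\xi\Delta v_{0j}\|_\infty\le\pi/4$. So $|\xi\Delta v_{0j}|_{\mathcal L}\ge n^{1/100}$. By Lemmas 8 and 10, this distance changes by $o(n^{1/100})$ up to time $t$, which contradicts (18).

**Fine lattices: $t\ge t_1$ and $\xi>\eta^{-0.85}$.** Now $\eta^{1.37}\le\rho\lesssim\eta^{0.85}$. Put $\omega=\omega_t$ and
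$$\ell=\big\lceil\max\{\rho^2\eta^{-3.1},\eta^{-1.1}\}/\omega\big\rceil,\qquad L=\omega\ell,\qquad\epsilon=\rho\eta^{-3/2}/L.$$
These choices give
$$L\lesssim\eta^{-1.4},\quad L/\rho\lesssim\eta^{-2.47},\quad\eta^{0.97}+\rho\eta^{-0.1}\lesssim\epsilon\lesssim\eta^{0.45},\quad L\epsilon^2\le\eta^{0.1}.\tag{19}$$
The window $[t-\ell,t)$ lies after $t_0$ and splits into blocks. On it $\omega_s=(1+o(1))\omega$, and $W$ moves by $\lesssim\eta^2L\lesssim\eta^{0.6}$.

*Steering.* For $e\in\{\pm|I|^{-1/2}\}^I$, take $r_e$ from Lemma 6(d) at $W_{t-\ell}$. During the window, draw sample $s$ from $(1+q_s)D$, where
$$q_s=\frac{4\rho}{\eta^2L}\,a_{sj}\,\big(hr_e-\mathbb E_Dhr_e\big).$$
Set $q_s=0$ once regularity or a conclusion of Lemma 9 has failed. Then $|q_s|\le\epsilon_1$ for a deterministic $\epsilon_1\lesssim\epsilon$, and $\mathbb E_Dq_s^2\lesssim\omega\epsilon^2$.

By (19), the likelihood ratio $\Lambda=\prod_s(1+q_s(x_s))$ satisfies $\mathbb E\Lambda^2\le2$ and $\mathbb E\Lambda^{-1}\le2$. Write $\Pr_e$ for the steered law. Cauchy–Schwarz gives, for every event $\mathcal A$,
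$$\Pr(\mathcal A)^2\le2\Pr\nolimits_e(\mathcal A),\qquad\Pr\nolimits_e(\mathcal A)^2\le2\Pr(\mathcal A).$$
So Lemma 9 holds for steered runs, and it suffices to show that the average of $\Pr_e(\mathcal B)$ over $e$ is tiny.

*Coupling.* Take two steered runs with independent uniform $e,e'$ and a common history up to $t-\ell$. At each later step they share a sequence of proposals $(x,U)$ drawn from $D\times\mathrm{Unif}[0,1]$. Each run accepts its first proposal with $U\le(1+q_s(x))/(1+\epsilon_1)$. Given the shared data, the runs are independent and identically distributed. In one step, the probability that they accept different samples, one of which activates a row, is $\lesssim\omega\epsilon$.

*The output layer.* Assume inductively that $\|\Delta W\|_F\le\eta^{-0.001}\rho$. Throughout the window, $\mathbb E_Dr_e\phi\lesssim\omega\sqrt\eta$ and $c\lesssim\sqrt\eta$. So steering changes the mean increment of $a$ by $\lesssim\eta^{3/2}\omega\epsilon$. The martingale increments of $\Delta a$ are $\lesssim\eta$, with variance $\lesssim\eta^2\omega\epsilon$. As in Lemma 10, (D) gives $\Delta a\lesssim\sqrt{\eta\epsilon}$.

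*The hidden layer.* There are three contributions to $\Delta W$.

- By (16), the unsteered mean increments differ in total by
$$\lesssim L\eta^2\sqrt\epsilon+L\eta^{2.48}=\rho\big(\eta^{1.25}\sqrt{L/\rho}+\eta^{2.48}L/\rho\big)\lesssim\eta^{0.01}\rho.$$
- The martingale part has increments $\lesssim\eta^{3/2}$ and total variance $\lesssim\eta^3L\epsilon=\eta^{3/2}\rho$. By (F), it is $\lesssim\eta^{0.06}\rho$.
- Steering adds to the mean increment of row $l$ the vector
$$\frac{2\rho}{\eta L}\,a_{sj}a_{sl}\big(\mathbb E_0r_e\psi_l+O(P\omega\sqrt\eta)\big),$$
where $\psi_l$ is evaluated at time $t-\ell$. Its partial sums are $\lesssim\rho$.

These bounds close the induction. For $l=j$, (14) and Lemma 6(d) show that the $I$-part of the steering term sums to $\rho(e+o(1))$. Therefore
$$(\Delta v_{tj})_I=\rho(e-e')+o(\rho).$$
W.o.p. $\|e-e'\|\ge1$, and the coordinates of $\xi\rho(e-e')$ are $o(1)$. So $|\xi\Delta v_{tj}|_{\mathcal L}\ge(1-o(1))n^{1/100}$, which again contradicts (18). ∎

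## Appendix F. Proofs of the main theorems

**Proof of Theorem 1 for $\eta T\ge n^{1/100}$.** By Proposition 11, the estimates above hold up to time $T$. Negative labels have mass $(1-\beta)/2$. It therefore suffices to show that w.o.p. $F\ge0$ outside a set of mass $o(1)$.

Put $\Pi=\phi^\top\mathsf H^{-1}\mu$. Up to $O(P\beta)$, this is the $L^2(D)$ projection of the constant $1$ onto the span of the features. If $m\omega_t\ge n^{\kappa/10}$, Lemma 6(a) shows that $m^{-1}\sum_j\phi_j/\mu_j$ has mean $1$ and variance $o(1)$ under $D_0$. Hence
$$\|\Pi-1\|_2=o(1)\qquad\text{when }m\omega_t\ge n^{\kappa/10}.\tag{20}$$

*Case 1: $T\le2t_0$.* After time $\bar\tau/\eta$ we have $a\lesssim\beta$, and $W$ moves by $\lesssim\eta t_0\beta^2+\eta\beta\sqrt{t_0}\lesssim\eta^{0.7}$. Freeze $\mathsf H$ and $\mu$ at that time, and apply (D) to $a-2\beta\mathsf H^{-1}\mu$, using $\mathsf H\succeq I/Q$. This vector is $\lesssim\sqrt\eta$ once $\eta t\ge Q$, and so throughout the tail. Thus $F=2\beta(\Pi+o(1))$, and (20) finishes this case.

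If $T>2t_0$, split the tail into blocks. Each has length $O(\eta^{0.1}T)$. Up to $O(P\eta^{1.4})$, $F$ is the weighted average over blocks of $\overline a^\top\phi$, with $\phi$ evaluated at the start of the block.

*Case 2: $T>2t_0$ and $m\omega_T\ge n^{\kappa/10}$.* Equations (14) and (20) give $\|F/(2\beta)-1\|_2=o(1)$.

*Case 3: $T>2t_0$ and $m\omega_T<n^{\kappa/10}$.* By Lemma 6(a), the matrix $\Sigma=\mathsf H-\mu\mu^\top$ has diagonal entries $\omega_TR^{\pm O(1)}$. Its absolute off-diagonal row sums are at most $R^{O(1)}n^{-\kappa/10}\omega_T$. So every entry of $\Sigma^{-1}\mu$ is positive and equals $R^{\pm O(1)}$. Since
$$\mathsf H^{-1}\mu=\frac{\Sigma^{-1}\mu}{1+\mu^\top\Sigma^{-1}\mu},$$
(14) gives $\overline a_j\ge\beta/P$ for every row and every block.

Let $s=\lceil T/2\rceil$ and $\delta=n^{-\kappa/2}$. By Lemma 5(a), outside a set of mass $o(1)$ every $|w_{sj}\cdot x|$ exceeds $\delta$. By Lemma 9, outside a set of tiny mass,
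$$w_{tj}\cdot x=w_{sj}\cdot x+(b_{tj}-b_{sj})+o(\delta)$$
throughout the tail. By (15), up to $o(\delta)$, each bias is nonincreasing and moves by $\lesssim1/T$ per step.

If all preactivations at $x$ are below $-\delta$ at time $s$, they stay negative, and $F(x)=0$. Otherwise one of them stays above $\delta/2$ on a $1/P$ fraction of the tail. Then $F(x)\ge\beta/P-P\eta^{1.4}>0$. ∎

**Proof of Theorem 2.** Take $n$ large enough that $\delta_n<1/2-\varepsilon$. If $m,T\le e^R$, Theorem 1 gives every target a $(k,M^{-10})$-representation. The number of monomials of degree below $k$ is at most $(n+1)^{k-1}\le M^{2/c_0}$ on $n$ coordinates, and at most $(d+1)^{k-1}\le M$ on $d$ coordinates. Normalizing the first feature map divides the margin by at most $M^{1/c_0}$.

If $\max\{m,T\}>e^R$, use all monomials of degree at most $d$. They represent every target, and there are at most $(n+1)^d\le e^R\le mT$ of them. ∎

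## Appendix G. Short training

It remains to prove Theorem 1 when $\tau:=\eta T<n^{1/100}$. Fix $\beta\in(0,\frac12)$, and let $z_\beta>0$ solve $\vartheta(z_\beta)=\beta/2$. We give a marginal with error at least $(1-\beta)/2-o(1)$, uniformly in the other parameters. Letting $\beta\to0$ slowly completes the proof. Constants may now depend on $\beta$, and events hold with probability $1-o(1)$.

**Case 1: $B=m\tau\le n^{0.99}$.** The target is not constant, so there are adjacent points $x^\pm$ with labels $\pm1$. Give them masses $(1\pm\beta)/2$.

Let $\phi^t$ denote the feature vector at time $t$. Since $m\ge n^2$, all inner products among the vectors $\phi^0(x^\pm)$ equal $m(\frac12+O(n^{-0.995}))$. Induction in (1) gives $\|a_t\|\le3$ and $\|\phi^t(x^\pm)-\phi^0(x^\pm)\|\le3\tau n=o(1)$.

So each score is within $o(1)$ of $a_t^\top\phi^0(x^\pm)$. These two numbers have increments
$$\eta m\big(h(x_t)/2-c_t(x_t)\big)\big(\tfrac12+O(n^{-0.995})\big).$$
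They start within $o(1)$ of a common $z_0\sim N(0,\frac12)$. The $O(\cdot)$ terms total $o(1)$, and so does the martingale $\eta m\sum_t(h(x_t)-\beta)$. Since $\vartheta$ is increasing, both scores stay within $o(1)$ of the solution of
$$\dot z=\tfrac12\big(\beta/2-\vartheta(z)\big)$$
at time $\eta mt$.

The tail average of this solution is continuous in $(B,z_0)$ and strictly increasing in $z_0$. As $B\to\infty$ it tends to $z_\beta\ne0$, locally uniformly in $z_0$. So it lies within $o(1)$ of zero with probability $o(1)$, uniformly in $B$. The two points thus receive the same prediction.

**Case 2: $m\tau>n^{0.99}$.** Let $x_J\sim D_J$, and let $x_Z$ be uniform on a new set $Z$ of $N=\lceil n^{1/10}\rceil$ coordinates. Choose a power of two $N_1\in[n^{0.98},2n^{0.98}]$. Fill the remaining coordinates with a uniformly random row of an $N_1\times N_1$ Hadamard matrix, repeated periodically. Call this part the *center*. Let $D_0$ be the product of these three laws, and put $D=(1+\beta h)D_0$. Then $\|\mathbb E_0xx^\top\|=O(n^{0.02})$.

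For an initial row, the Gaussian vector of its $N_1$ center values has covariance at least $I/2$. It is therefore a vector of independent $N(0,\frac12)$ variables plus an independent remainder. We need three facts.

*(i) Initial correlation.* The kernel $\mathbb E_w\phi_w(x)\phi_w(x')$ is a power series in $x\cdot x'/n$ with nonnegative coefficients summing to $\frac12$. For independent inputs, $|x_Z\cdot x_Z'|\le N/2$ except with probability $2e^{-N/8}$. On that event, expand the kernel in powers of $x_J\cdot x_J'$. By Cauchy's estimate, the $i$th coefficient is at most $(2/N)^i$ in absolute value. By (4) and $M\ge m$,
$$\mathbb E_wg(w)^2=O\big(M^{-20}+(2R/N)^k+e^{-N/8}\big)\le m^{-3}.$$
Hence $\|(g(w_{0j}))_j\|\le1/n$.

*(ii) Gates.* Apply Hoeffding's inequality over the centers. It gives $\Pr_x(|w_{0j}\cdot x|\le r)=O(r)$ for all $j$ and all $r\ge n^{-0.3}$. By Chebyshev's inequality, moving a row by at most $\delta$, where $\delta\ge n^{-0.45}$, changes its gate with probability $O((n^{0.02}\delta^2)^{1/3})$.

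Put $\epsilon(\delta)=n^{1/75}(\delta+n^{-0.45})^{1/3}$ and $\delta_j=\|w_j-w_{0j}\|$. In (11) with $W'=W_0$, Cauchy–Schwarz gives $\mathbb E_0|k_j|=O(\delta_j\epsilon(\delta_j))$. Zeroing the $J$-coordinates moves $w_{0j}$ by at most $n^{-0.45}$, and makes $g'$ negligible by (4). So we also have $\|g'(w_j)\|=O(\epsilon(\delta_j))$.

*(iii) A comparator.* Average each initial feature over its weights on $J\cup Z$. This gives an $N_1\times m$ matrix $\bar\Phi$ with independent columns. Conditioning on the Gaussian remainder shows that their second-moment matrix is $\Omega(1)I$ or larger. Since $N_1=o(\sqrt m)$, we get $\bar\Phi\bar\Phi^\top\succeq\Omega(m)I$.

Let $a^*$ be the vector nearest to $a_0$ with $\bar\Phi a^*=z_\beta\mathbf 1$. Then $\|a^*-a_0\|^2\le n^{0.985}/m$ and $\|a^*\|_3=O(n^{-1/3})$. The weights on $J\cup Z$ are independent of $a^*$. So the score of $\theta^*=(a^*,W_0)$ has conditional mean $z_\beta$ and variance $O(N/n)$ at every point of the support. Hence $\|f_{\theta^*}-z_\beta\|_2^2\le n^{-0.8}$.

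Now put $\Delta=\theta_t-\theta^*$, $\tilde c=c-\beta/2$, and
$$\mathcal C_t=\mathbb E_D[\tilde c\,(f-z_\beta)]\ge4\,\mathbb E_D\tilde c^2.$$
We have the identity
$$\mathbb E_D[(c-h/2)\langle\nabla f,\Delta\rangle]=\mathbb E_D[\tilde c\,\langle\nabla f,\Delta\rangle]-\tfrac{1-\beta^2}2\sum_j\big(\Delta a_j\,g(w_j)+a_j\,g'(w_j)\cdot\Delta w_j\big).$$
Suppose $\|\Delta\|\le n^{-0.1}$. By (11) and (i)–(iii), the right side is at least
$$\tfrac12\mathcal C_t-O\Big(n^{-0.8}+n^{0.02}\|\Delta\|^4+\|\Delta\|^2\epsilon(\|\Delta\|)+\sum_j|a_j^*|\delta_j\epsilon(\delta_j)\Big).$$
Hölder's inequality gives $\sum_j|a_j^*|\delta_j^{4/3}\le\|a^*\|_3\|\Delta\|^{4/3}$, so the error term is $O(n^{-0.22})$.

Expand $\|\Delta_{t+1}\|^2$ and sum. The martingale and second-order terms are $\lesssim\sqrt\eta$, which is negligible against $\tau/n$. Therefore
$$\|\Delta_{t+1}\|^2+\eta\sum_{s\le t}\mathcal C_s\le n^{0.985}/m+O(\tau n^{-0.22}).$$
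The right side is $o(n^{-0.2})$, which maintains the bound on $\|\Delta\|$. It is also $o(\tau)$, so the time average of $\mathcal C_s$ is $o(1)$.

Finally, $\tilde c\,(f-z_\beta)=\Omega(\min\{(f-z_\beta)^2,|f-z_\beta|\})$. Hence $\mathbb E_D|F-z_\beta|=o(1)$, and the prediction is $+1$ outside a set of mass $o(1)$. ∎
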